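# Approximate Distances and Exact Minimum Spanning Forests in the Dynamic MPC Model with Two Active Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DMPC model of Italiano, Lattanzi, Mirrokni and Parotsidis charges a dynamic massively parallel algorithm for its rounds, its communication, and the number of machines that it wakes up. Their constant-round algorithms for connectivity and approximate minimum spanning trees wake up every machine, and they asked whether fewer suffice. We show that two machines per round suffice, even for approximate distances.

Fix a constant $0<\epsilon<1$, and let $N$ bound the size of an initially empty undirected graph with positive edge lengths, subject to edge insertions and deletions. Using $O(N^\epsilon)$ words per machine and $O(N^{1+\epsilon})$ words in total, we deterministically maintain $2^{\mathrm{poly}(1/\epsilon)}$-approximate distances between all pairs of vertices. Every update and query takes $O(1)$ rounds in the worst case, with two active machines per round. A query communicates only $O(1)$ words. An exact minimum spanning forest can be maintained within the same bounds.

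## 1 Introduction

A graph that is spread over thousands of machines usually changes one edge at a time. One would like such a change to be absorbed quickly, and without disturbing most of the cluster. Italiano, Lattanzi, Mirrokni and Parotsidis [14] formalized this goal in the dynamic massively parallel computation (DMPC) model. It measures the rounds per update, the active machines per round, and the communication per round, all in the worst case. The second measure is the main feature that separates DMPC from the static MPC model.

For maximal matching, they obtained constant rounds and a constant number of active machines simultaneously. For global problems they obtained one or the other. Their connectivity and approximate minimum spanning tree algorithms take $O(1)$ rounds but use all machines. Their simulation of sequential algorithms uses $O(1)$ machines but spends a round on every memory access. They left open whether connectivity can be maintained in constant rounds with fewer machines.

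In this paper we show that no such choice is necessary, even for two problems that contain connectivity as a special case: constant-approximate all-pairs distances, and exact minimum spanning forest (MSF).

**Related work.** Later work on dynamic MPC algorithms concentrated on processing large batches of updates in constant rounds. This was done for connectivity by Dhulipala et al. [7], for exact MSF by Nowicki and Onak [20] and by Gilbert and Li [10], and with small total memory by Czumaj, Mishra and Mukherjee [6]. These algorithms do not bound the number of active machines by a constant.

In the sequential setting, Meierhans, Probst Gutenberg and Yeh [18] maintain an MSF in polylogarithmic worst-case time with high probability. Haeupler, Long and Saranurak [12] maintain $2^{\mathrm{poly}(1/\epsilon)}$-approximate distances deterministically in $O(n^\epsilon)$ worst-case time. Kyng, Meierhans and Probst Gutenberg [16] obtain $n^{o(1)}$ for both the approximation and the time. Under the simulation of [14], these running times become round complexities.

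**Our results.** We write $n$ for the number of vertices, and $N$ for a known upper bound on the number of vertices plus edges at any time. The graph is undirected and initially has no edges. Table 1 summarizes the results.

*Table 1. Worst-case bounds. The first three rows are proved here. They are deterministic, use a coordinator, and need $O(N^\epsilon)$ words per machine and $O(N^{1+\epsilon})$ words in total.*

| Problem | #rounds | #active machines | Commun. per round | Comments |
|---|---|---|---|---|
| $O(1)$-approx. distances, update | $O(1)$ | 2 | $O(N^\epsilon)$ | Theorem 5.2 |
| $O(1)$-approx. distances, query | $O(1)$ | 2 | $O(1)$ | Theorem 5.2 |
| Exact MSF | $O(1)$ | 2 | $O(N^\epsilon)$ | Theorem 5.3 |
| *Earlier bounds* | | | | |
| Connectivity, approx. MSF | $O(1)$ | $O(\sqrt N)$ | $O(\sqrt N)$ | [14], linear memory |
| Exact MSF | $\tilde O(1)$ | $O(1)$ | $O(1)$ | [18] with [14], randomized |
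| $O(1)$-approx. distances | $O(n^\epsilon)$ | $O(1)$ | $O(1)$ | [12] with [14] |

*Approximate distances.* Our approximation factor is $2^{\mathrm{poly}(1/\epsilon)}$, as in [12], and the number of rounds drops from polynomial to constant. Queries are constant in all three measures, which is what [14] calls ideal. The algorithm is also an external-memory data structure that performs $O(1)$ block transfers per operation, for blocks of $N^\epsilon$ words.

*Exact MSF and connectivity.* The distance algorithm tolerates exponentially large lengths, and this lets it identify bottleneck edges exactly. We therefore maintain an explicit MSF and answer connectivity queries, which settles the question of [14] at the price of slightly superlinear total memory.

Polynomial memory per machine cannot be avoided. An algorithm with constant rounds and active machines is a cell-probe structure that makes $O(1)$ probes, with one cell per machine. With $w$-bit cells, dynamic connectivity needs $\Omega(\log n/(\log\log n+\log w))$ probes [13].

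*Techniques.* We cover the graph by small *cells*, each made of a few compressed paths. Every path $P$ is a sum modulo 2 of pieces that lie inside cells. The pieces have total length $O(\ell(P))$, and all but $O(1)$ of them are cycles. This property can be restored after a batch of updates by looking only at the cells that the batch touches.

The main difficulty is to find those cells with $O(1)$ lookups, also after earlier repairs. For this, each edge must lie in only a constant number of compressed paths. Even a logarithmic number would be too many. We achieve this with a contraction that shrinks a graph by a polynomial factor, loses a constant factor in length, and turns *edge-disjoint* paths into edges.

Several ingredients come from earlier work.

- Moving along a path from ball to ball and passing to pivots follows Andoni, Stein and Zhong [1]; see also [22, 16].
- Our sparsification is a length-aware variant of the virtual-edge technique of Parter and Yogev [21].
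- Counting the branch points of consistent shortest paths is standard for distance preservers and minors [5, 3].
- Cycle-space arguments underlie the fault-tolerant connectivity labels of [8, 17], the latter through low-congestion cycle bases. Fault-tolerant labels for constant-approximate distances appear in [11].
- Our schedule of background rebuilds follows [19, 15].

**Road map.** Section 2 fixes the model. Section 3 presents the contraction, and Section 4 uses it to process a batch of updates. Section 5 gives the fully-dynamic algorithms. Section 6 discusses limitations and open problems.

## 2 The model

A word has $\Theta(\log N)$ bits. Machines compute locally and exchange messages in synchronous rounds. A machine is *active* in a round if it sends or receives a message. Updates and queries arrive at a fixed *coordinator*, and the other machines act only when contacted.

Let $B=\lceil N^\epsilon\rceil$. The coordinator has $O(B)$ words of memory, and every other machine stores one *block* of $B$ words. (Larger machines can hold several blocks.) An *access* reads or writes one block. It takes at most two rounds, two active machines and $O(B)$ communication. It therefore suffices to process every update with $O(1)$ accesses.

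**Parameters.** For a large absolute constant $c$, set
$$\delta=\epsilon/c,\qquad b=\lceil N^\delta\rceil,\qquad k=b^8,\qquad h=\lceil 2/\delta\rceil .$$
Constants hidden by $O(\cdot)$ may depend on $\epsilon$, and $\tilde O(\cdot)$ also hides factors polylogarithmic in $N$. We assume that $N$ is large in terms of $\epsilon$.

In contrast, $\mathrm{poly}(k)$ always denotes a power of $k$ with an *absolute* exponent. Finitely many such bounds occur below, and we choose $c$ so that each is at most $\sqrt B$.

**Cheap computations.** A computation is *cheap in $s$* if it runs on a deterministic PRAM in $\mathrm{poly}(k)$ time, with $s\cdot\mathrm{poly}(k)$ processors and memory.

**Lemma 2.1.** *A computation that is cheap in $s\le N^2$ can be executed with $O(1+s/k)$ accesses, using $s\cdot\mathrm{poly}(k)+O(B)$ words.*

*Proof.* Let $p=s\cdot\mathrm{poly}(k)$ bound the processors and the memory. If $p\le B$, the coordinator runs the computation locally. Otherwise, we use the fact that one PRAM step can be simulated by $O(1)$ sorts and scans of $O(p)$ items [4]. Merge sort takes $O((p/B)\log N)$ accesses. The total is $s\cdot\mathrm{poly}(k)/B=O(s/k)$. ∎

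We also use the following fact. Given $N^{O(1)}$ sets of size $t$ in a universe of size $u$, a hitting set of size $\tilde O(u/t)$ can be computed cheaply in the input size. Indeed, random sampling shows that one of size $O((u/t)\log N)$ exists. The deterministic algorithm of Berger, Rompel and Shor [2] gives an $O(\log N)$-approximation in polylogarithmic time with linearly many processors.

**Lengths.** Edge lengths have the form $2^i$, with an integer $0\le i\le N^{O(1)}$, and are stored by their exponents. Ordinary positive integer lengths can be rounded up to this form at the loss of a factor 2. Two sums of $O(k)$ such lengths can be compared exactly in $\mathrm{poly}(k)$ time.

**Chains.** A *chain* in a multigraph is a set of edges, and chains are added modulo 2. The *boundary* $\partial X$ is the set of vertices of odd degree in $X$, and $\ell(X)$ is the total length of $X$. A *cycle* is a chain with empty boundary. Every chain $X$ is an edge-disjoint union of simple cycles and of simple paths that pair up the vertices of $\partial X$.

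In a sum, a walk stands for the set of edges that it uses an odd number of times. The length of a walk counts edges with multiplicity.

## 3 Contracting a graph along edge-disjoint paths

Everything in this section is static.

### 3.1 Sparsifying with short cycles

Let $M$ be a multigraph with nonnegative edge lengths, possibly with loops. Suppose that it has $\nu\le N^2$ vertices and at most $N^2$ edges. Name the vertices by $h$-digit numbers in base $b$, and let $g=\lfloor b^{1/h}\rfloor$.

One *pass* works as follows. Every edge $e$ is given an arbitrary head and tail, and a chain $W(e)=\{e\}$. All edges start out *pending*. For $i=1,\dots,h$:

1. Partition the pending edges into classes, according to their tail and the $i$-th digit of their head. Split each class into groups of $g$ edges and at most one smaller group.
2. In each group, *keep* a shortest edge $e_0$. It is no longer pending.
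3. For every other edge $e$ of the group, add $W(e_0)$ to $W(e)$, and redefine the tail of $e$ to be the head of $e_0$.

At the end of the pass, add $W(e)$ to a family $\mathcal F$ for every edge $e$ that is still pending. We run $4h^2$ passes, each on the edges kept by the previous one, with their original endpoints. The edges kept by the last pass are *retained*.

**Lemma 3.1.** *The procedure is cheap in the size of $M$ and retains $O(b\nu)$ edges. Each member of $\mathcal F$ is a cycle with $O(1)$ edges, and each edge lies in $O(b)$ members. Every edge $e$ is a sum of $O(1)$ retained edges and $O(1)$ members of $\mathcal F$, none of which involves an edge longer than $e$.*

*Proof.* By induction, after step $i$ of a pass, every pending edge $e$ has three properties.

- Its head and tail agree in their first $i$ digits.
- The boundary of $W(e)$ is the sum modulo 2 of its head and its tail.
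- $W(e)$ consists of $e$ and at most $2^i-1$ kept edges, none longer than $e$.

After step $h$ the head equals the tail, so $W(e)$ is a cycle. Hence $e$ is the sum of this cycle and fewer than $2^h$ kept edges. Substituting through all passes gives the last claim, with $2^{\mathrm{poly}(h)}$ terms.

One step multiplies the number of pending chains that contain a given edge by at most $g$. So each pass puts an edge in at most $g^h\le b$ cycles.

A step has at most $b\nu$ classes. Thus a pass on $m$ edges keeps at most $h(m/g+b\nu)$ of them. For large $N$ we have $h/g\le g^{-1/2}$ and $N^2\le b^h\le g^{2h^2}$. Therefore $4h^2$ passes leave $O(b\nu)$ edges. Each step needs $O(1)$ sorts. ∎

We apply the lemma to collections of walks in a graph. To *sparsify* such a collection, we view each walk as one edge between its ends, with the length of the walk, and run the procedure. For each member of $\mathcal F$ we create a *cell*, consisting of all edges of the corresponding walks.

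### 3.2 The contraction

Let $H$ be a loopless multigraph with $\nu\le N\cdot\mathrm{poly}(k)$ vertices, no isolated vertex, and maximum degree $O(1)$. Let $d$ be its distance function.

Number the edges, and break ties between paths of equal length by the sum of $2^{-i}$ over their edge numbers $i$. This selects a unique *canonical* shortest path between any two connected vertices. Subpaths of canonical paths are canonical. Consequently, two canonical paths that meet intersect in a single subpath, possibly one vertex.

**Balls.** Let $r(v)$ be the least radius at which the closed ball around $v$ has at least $k$ vertices, and let
$$\mathrm{ball}(v)=\{u: d(u,v)<r(v)/2\}.$$
If the component of $v$ has fewer than $k$ vertices, then $r(v)=\infty$ and $\mathrm{ball}(v)$ is that component. In every other component, $|r(u)-r(v)|\le d(u,v)$.

Every ball has fewer than $k$ vertices. If $u\in\mathrm{ball}(v)$ then $d(u,v)<r(u)$, so every vertex also lies in fewer than $k$ balls.

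**Pivots.** For each $v$ with $r(v)<\infty$, take the first $k$ vertices settled by Dijkstra's algorithm from $v$. Let $A_0$ be a hitting set of size $\tilde O(\nu/k)$ for these sets. Join $v$ by a canonical path to a member of $A_0$ in its set. This path has at most $k$ vertices and length at most $r(v)$.

Let $A_1$ contain the vertices that lie on more than $k^2$ of these paths, so that $|A_1|\le\nu/k$. Put $A=A_0\cup A_1$. Truncate the path of $v$ at its first vertex in $A$. Call the result $\rho(v)$, and call its last vertex $p(v)$ the *pivot* of $v$. If $r(v)=\infty$, let $p(v)=v$ and let $\rho(v)$ be trivial.

A vertex outside $A$ lies on at most $k^2$ paths $\rho(v)$. A nontrivial path $\rho(v)$ reaches $A$ only at its last vertex, from a neighbor outside $A$. Hence every vertex lies on $O(k^2)$ of these paths.

The *home cell* of $v$ consists of $\rho(v)$ and all edges with an endpoint in $\mathrm{ball}(v)$.

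**Connecting the pivots.** Let $r(v)<\infty$, and let $u\ne v$ have a neighbor in $\mathrm{ball}(v)$. Choose an edge $u'u$ with $u'\in\mathrm{ball}(v)$ that minimizes $d(v,u')+\ell(u'u)$. Let $Q(v,u)$ be the canonical path from $v$ to $u'$, followed by this edge. It lies in the home cell of $v$.

The *link* $W(v,u)$ is the walk from $p(v)$ to $p(u)$ along $\rho(v)$, $Q(v,u)$ and $\rho(u)$. It consists of three canonical paths and one *extra edge*.

We sparsify the links. Their ends lie in $A$, so $\tilde O(\nu b/k)$ of them are retained. Let $\mathcal P$ be the set of nontrivial canonical paths that make up the retained links. Each has at most $k$ vertices.

**Removing crossings.** The paths of $\mathcal P$ are few, but their union may still have many branch points. Order them by nondecreasing length, and let $\theta=b^4$. A path is *quiet* if it meets fewer than $\theta$ earlier paths, and *busy* otherwise.

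For each busy path $P$ and each of its two ends, take the shortest subpath starting at that end that meets at least $\theta$ earlier paths. Record a set of $\theta$ of those paths. Let $\mathcal R\subseteq\mathcal P$ be a hitting set of size $\tilde O(|\mathcal P|/\theta)$ for the recorded sets. Designate one end of every path in $\mathcal R$ as its *root*.

Let $P$ be busy, with ends $x$ and $y$. The subpath taken at $x$ contains a vertex $x'$ of an earlier path $R_x\in\mathcal R$. We call $P[x,x']$ a *stub*. By minimality of the subpath, the interior of the stub meets fewer than $\theta$ paths earlier than $P$. Define $y'$, $R_y$ and the stub $P[y,y']$ in the same way.

The *bypass* of $P$ is the walk that follows $R_x$ from its root to $x'$, then $P$ to $y'$, and then $R_y$ to its root. It has at most $3k$ edges. Since $R_x$ and $R_y$ are earlier than $P$, its length is at most $3\ell(P)$. We sparsify the bypasses, and $O(b|\mathcal R|)$ of them are retained.

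**The output.** Let $H^*$ be the union of:

- (a) the paths of $\mathcal R$, the retained bypasses, and the extra edges of the retained links;
- (b) the quiet paths and the stubs, which we call *pieces*.

We *mark* every vertex of every object in (a), and both ends of every piece. In addition, for every piece $T$ of a path $P\in\mathcal P$, and every earlier path $P'$ that meets the interior of $T$, we mark both ends of $P\cap P'$.

Cut all objects in (a) and (b) at the marked vertices, and let $\mathcal T$ be the set of distinct nontrivial paths obtained. The contraction outputs $\mathcal T$, the pivots, and the cells. The cells are the home cells together with those created by the two sparsifications.

**Lemma 3.2.** *The contraction is cheap in $\nu$. Every cell has $O(k)$ edges, and every vertex lies in $\mathrm{poly}(k)$ cells. The members of $\mathcal T$ are pairwise edge-disjoint simple paths with at most $k$ edges each, and together they have at most $\nu/b$ distinct ends.*

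*Proof.* Every vertex lies in $O(k^2)$ home cells. The link $W(v,u)$ lies in the union of the home cells of $v$ and $u$, and each vertex plays the role of $v$ or $u$ in $O(k)$ links. Hence every vertex lies on $O(k^3)$ links, and on $O(k^3)$ paths of $\mathcal P$. Each path of $\mathcal P$ therefore meets $O(k^4)$ others, so every vertex lies on $O(k^7)$ bypasses. The bounds on cells now follow from Lemma 3.1.

The ends of the paths in $\mathcal T$ are marked. The paths of $\mathcal R$ and the retained bypasses contribute
$$O(kb|\mathcal R|)=\tilde O(\nu b^2/\theta)=\tilde O(\nu/b^2)$$
marks. The extra edges and the pieces contribute $O(\theta)$ marks each, and hence $\tilde O(\nu b\theta/k)=\tilde O(\nu/b^3)$ in total. The sum is at most $\nu/b$.

We claim that every unmarked vertex $v$ of $H^*$ has degree 2 in $H^*$. It lies on no object of type (a), and it is interior to every piece that contains it. Two such pieces of the same path use the same two edges at $v$. Suppose instead that they belong to paths $P'$ and $P$, with $P'$ earlier. Then the ends of $P\cap P'$ are marked, so $v$ is interior to $P\cap P'$. Again the pieces use the same two edges at $v$, which proves the claim.

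It follows that a member of $\mathcal T$ is determined by any one of its edges: extend the edge in $H^*$ in both directions until marked vertices are reached. So distinct members are edge-disjoint. Each is a single edge or a subpath of a piece.

Finally, the computation consists of Dijkstra searches truncated after $k$ vertices, two hitting sets, two sparsifications, and operations on groups of $\mathrm{poly}(k)$ items that can be gathered by sorting. All of these are cheap in $\nu$. ∎

**Lemma 3.3.** *There is a constant $\alpha_0=2^{\mathrm{poly}(1/\epsilon)}$ such that every chain $X$ of $H$ can be written as*
$$X=Y+\sum_C Z_C,\qquad \ell(Y)+\sum_C\ell(Z_C)\le\alpha_0\,\ell(X),$$
*where $Y$ is a union of paths of $\mathcal T$, and $Z_C\subseteq C$ for every cell $C$. Moreover, $\partial Z_C\subseteq\partial X\cup p(\partial X)$, and $\partial Z_C=\emptyset$ unless $C$ is the home cell of a vertex of $\partial X$.*

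*Proof.* Say that a walk $W$ can be *traded* for walks $W_1,\dots,W_t$ if two conditions hold. First, $W+\sum_i W_i$ is a sum of cycles, each inside a cell. Second, these cycles and the walks $W_i$ have total length $O(\ell(W))$.

By Lemma 3.1, a link can be traded for retained links, and a bypass for retained bypasses. A retained link is the sum of its extra edge and at most three paths of $\mathcal P$. A busy path $P$ is the sum of its two stubs, its bypass, and subpaths of $R_x$ and $R_y$. These five walks have total length at most $7\ell(P)$. Composing these steps gives the following.

> $(*)$ Every link can be traded for walks that are sums of paths of $\mathcal T$.

Split $X$ into edge-disjoint simple cycles and simple paths with ends in $\partial X$. It suffices to decompose each of them and add the results. Let $P$ be one of them, running from $x$ to $y$, where $x=y$ if it is a cycle.

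If all vertices of $P$ lie in $\mathrm{ball}(x)$, assign $P$ to the home cell of $x$. All requirements hold.

Otherwise $r$ is finite on $P$. Set $v_0=x$. Let $v_{i+1}$ be the first vertex after $v_i$ on $P$ that lies outside $\mathrm{ball}(v_i)$, or the last vertex of $P$ if there is none. Stop on reaching the end $v_t=y$. Write $P_i$ for the part of $P$ between $v_i$ and $v_{i+1}$, and put $Q_i=Q(v_i,v_{i+1})$.

Then $\ell(Q_i)\le\ell(P_i)$, and $P_i+Q_i$ is a cycle in the home cell of $v_i$. The intermediate pivot paths cancel in pairs, so
$$P=\rho(x)+\rho(y)+\sum_{i<t}(P_i+Q_i)+\sum_{i<t}W(v_i,v_{i+1}).$$

For $i=0$, and for every $i\le t-2$, the vertex $v_{i+1}$ lies outside $\mathrm{ball}(v_i)$. For these $i$ we get $r(v_i)\le2\ell(P_i)$. In particular, every vertex $v$ of $P$ satisfies $r(v)\le r(v_0)+\ell(P)\le3\ell(P)$. Therefore
$$\sum_{i=0}^{t}\ell(\rho(v_i))\le\sum_{i=0}^t r(v_i)\le 8\ell(P).$$
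So the terms in the expression for $P$ have total length $O(\ell(P))$.

Apply $(*)$ to the links. If $P$ is a cycle, then $\rho(x)$ and $\rho(y)$ cancel. Otherwise, assign them to the home cells of $x$ and $y$. Their boundaries lie in $\{x,p(x)\}$ and $\{y,p(y)\}$, as required. A sum of paths of $\mathcal T$ is a union of such paths, because they are edge-disjoint. The only factors that depend on $\epsilon$ come from the two uses of Lemma 3.1. ∎

## 4 Processing a batch of updates

In this section $G$ is a simple graph of maximum degree 3. We define a structure for $G$, called an *atlas*, and show how to repair it after a batch of updates.

**Strands.** A *basic strand* is a pair of vertices, which are its ends. It is *live* if it is currently an edge, and it then has the length of that edge.

A *compound strand* is created from at most $k$ live strands that form a simple path. These are its *children*. Its ends are the ends of that path, and its length is their total length rounded up to a power of two. It stays live until one of its basic descendants is updated. Each compound strand has its own identifier.

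A live strand $s$ expands into a walk of $G$ between its ends, of length at most $\ell(s)$. Let $\pi(s)$ be the chain of that walk. We view a set of strands as a multigraph and extend $\pi$ linearly. Then $\partial\pi(Z)=\partial Z$.

**Atlases.** An atlas of *depth* $J$ consists of $J$ *generations*. Generation $j$ has some compound strands, some cells, and a pivot map $p_j$ on the vertices. The map is the identity wherever it is not specified.

The set $\Pi(V_0)$ of *portals* of a vertex set $V_0$ is $V_J$, where $V_j=V_{j-1}\cup p_j(V_{j-1})$. The operator $\Pi$ commutes with unions, and a vertex has at most $2^J$ portals.

An atlas has *stretch* $\alpha\ge1$ if it satisfies the following.

**Invariant 4.1.**

1. *The children of a strand are basic or belong to earlier generations. Every strand has at most one parent in each generation.*
2. *Every cell is a set of $O(k)$ live strands. In each generation, a vertex $v$ lies in $\mathrm{poly}(k)$ cells (as an end of a strand), and at most one of these is a home cell of $v$.*
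3. *Every chain $X$ of $G$ can be written as $X=\sum_C\pi(Z_C)$, with $Z_C\subseteq C$ and $\sum_C\ell(Z_C)\le\alpha\,\ell(X)$. Moreover, $\partial Z_C\subseteq\Pi(\partial X)$, and $\partial Z_C=\emptyset$ unless $C$ is a home cell of a vertex of $\Pi(\partial X)$.*

The empty atlas has stretch 1 for the graph without edges. All our atlases will have depth $\mathrm{poly}(1/\epsilon)=O(1)$.

By the first item, a strand has at most $2^J$ ancestors, counting itself. A live strand with an end at $v$ is an ancestor of an edge of $G$ at $v$. Hence every set of live strands is a multigraph of maximum degree at most $3\cdot2^J=O(1)$.

**Labels.** The *label* of a pair $uv$ consists of:

- all ancestors of the basic strand $uv$, with their lists of children;
- all cells that contain a vertex of $\Pi(\{u,v\})$ or an end of one of these ancestors.

A label has $\mathrm{poly}(k)$ words. The exponent does not depend on the depth.

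**Handling a batch.** Let $G'$ have maximum degree 3, and let it differ from $G$ only on a set $U$ of $O(N)$ vertex pairs. We regard all these pairs as updated. Given their labels and their new states, we proceed as follows.

1. *Discard* every cell that occurs in one of the labels.
2. *Open* the strands of the discarded cells. That is, repeatedly replace each compound strand that has a descendant in $U$ by its children.
3. From the resulting set, remove the basic strands in $U$. Then add the edges of $G'$ that lie in $U$. Call the result $H_0$.
4. For $i=0,\dots,h-1$, apply the contraction to $H_i$. Create a compound strand for each path in $\mathcal T$, and let $H_{i+1}$ be the set of these strands. Together with the cells and pivots of the contraction, they form a new generation.

The $h$ new generations and the list of discarded cells form a *patch*.

**Lemma 4.2.** *The patch is computed from the labels and new states of $U$ alone, cheaply in $|U|$. It turns an atlas of constant depth $J$ and stretch $\alpha$ for $G$ into an atlas of depth $J+h$ and stretch $(2\alpha_0)^h\alpha$ for $G'$.*

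*Proof.* The labels list every strand that must be opened, with its children. So $H_0$ has $|U|\cdot\mathrm{poly}(k)$ strands, and it is found with $O(J)$ sorts.

No strand of a surviving cell has a descendant in $U$, so these strands remain live. The strands of $H_0$ are live for $G'$, and hence so are those of every $H_i$. Thus each $H_i$ has constant degree, and Lemma 3.2 applies. It gives the cost and the second item of the invariant. Edge-disjointness gives the first item.

Since $H_0$ has at most $N^2\le b^h$ vertices, $H_h$ has at most one vertex. It therefore has no strands.

For the third item, let $X$ be a chain of $G'$. Then $X_0=X\setminus U$ is a chain of $G$. Take its decomposition $X_0=\sum_C\pi(Z_C)$ in the old atlas. Every vertex of $\partial X_0$ lies in $\partial X$ or is an end of a pair in $U$. A surviving cell contains no portal of such an end. Hence the chains $Z_C$ of the surviving cells satisfy the boundary conditions with respect to $\partial X$.

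Open the chains $Z_C$ of the discarded cells, working modulo 2, and let $Y$ be their sum. Opening preserves $\pi$ and does not increase length. We have
$$\pi(Y)=X_0+\sum_{C\text{ surviving}}\pi(Z_C),$$
and the right-hand side contains no pair of $U$. No compound strand in $Y$ has a descendant in $U$. So a pair of $U$ lies in $Y$ exactly when it lies in $\pi(Y)$, and therefore $Y\cap U=\emptyset$.

It follows that $Y_0=Y+(X\cap U)$ is a chain of $H_0$, and
$$X=\pi(Y_0)+\sum_{C\text{ surviving}}\pi(Z_C),\qquad \ell(Y_0)+\sum_{C\text{ surviving}}\ell(Z_C)\le\alpha\,\ell(X).$$

Now suppose that $X=\pi(Y_i)+\sum_C\pi(Z_C)$ with $Y_i\subseteq H_i$, and that the boundary conditions hold for the generations built so far. Taking boundaries shows that $\partial Y_i\subseteq\Pi(\partial X)$.

Apply Lemma 3.3 to $Y_i$, and let $Y_{i+1}\subseteq H_{i+1}$ consist of the strands of the paths of $\mathcal T$ that it uses. The new chains have boundaries in $\partial Y_i\cup p(\partial Y_i)$. They are cycles, except in home cells of vertices of $\partial Y_i$. So the boundary conditions hold once the new pivot map is included in $\Pi$. The total length grows by a factor of at most $2\alpha_0$, where the 2 accounts for rounding.

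After $h$ steps we have $Y_h=\emptyset$, which completes the proof. ∎

**Answering a query.** Given $x\ne y$, form a multigraph $\Gamma$ on $\Pi(\{x,y\})$. For each home cell $C$ of a portal, and each pair of portals that are connected in $C$, add an edge between them. Its length is their distance in $C$, rounded up to a power of two. The graph $\Gamma$ has constant size.

**Lemma 4.3.** *In an atlas of stretch $\alpha$, we have $d_G(x,y)\le d_\Gamma(x,y)\le2\alpha\,d_G(x,y)$.*

*Proof.* Cells contain only live strands, which gives the first inequality.

For the second, decompose a shortest path from $x$ to $y$ by Invariant 4.1. Each $Z_C$ contains edge-disjoint paths that pair up $\partial Z_C$. Each of these paths yields an edge of $\Gamma$ of at most twice its length. Since $\sum_C\partial Z_C=\{x,y\}$, these edges form a multigraph whose only odd-degree vertices are $x$ and $y$. It therefore contains a path between them. Its total length is at most $2\alpha\,d_G(x,y)$. ∎

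## 5 Fully-dynamic approximate distances and exact MSF

**Overview.** An update needs only $O(1)$ scattered accesses, to fetch its labels. We append the labels to logs. Patches are then built from the logs by sorting and scanning, and this work is spread over later updates.

**Reducing the degree.** We use the standard transformation (see [9]). Replace each vertex $v$ by a path that starts at $v$ and has one node $(v,w)$ for each incident edge $vw$. The edge $vw$ now joins $(v,w)$ to $(w,v)$. Give the path edges length 1, and multiply the original lengths by a power of two that is at least $2N$.

After rescaling, distances grow by a factor of at most 2. The new graph has maximum degree 3 and at most $3N$ edges. We keep the paths as doubly linked lists in a B-tree, where an operation takes $O(\log_B N)=O(1)$ accesses in the worst case. Each update becomes $O(1)$ updates of the new graph, with the deletions performed first.

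**Bookkeeping.** An atlas is stored as a sequence of patches applied to the empty atlas. A patch is never modified once it is built. It consists of the following nonempty records.

- The record of a strand lists its parents in the patch, with their children.
- The record of a vertex lists its pivots in the patch, the full contents of the new cells that contain it, and the identifiers of the discarded cells that contain it.

A record has $\mathrm{poly}(k)$ words. We sort the records, pack them into blocks without splitting any, and build a static B-tree over the blocks. By Lemmas 2.1 and 4.2, a patch for $u$ logged labels is built and stored with $O(1+u/k)$ accesses.

In an atlas of $O(1)$ patches, all records with a given key are found with $O(1)$ accesses. A pair has $O(1)$ ancestors and portals, so its label is also found with $O(1)$ accesses.

**Handling updates.** Let $L$ be the least integer with $k^L\ge N$. For $0\le j\le L$ we define a procedure $\mathit{run}(j)$. It is given a read-only *base* atlas with at most $L+1-j$ patches, and it handles up to $\min\{3k^j,3N\}$ updates. On each update, it fetches the label in the base atlas and appends the update and its label to a log.

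The procedure $\mathit{run}(0)$ then builds a patch for its whole log.

For $j\ge1$, the procedure $\mathit{run}(j)$ divides its updates into *periods* of $\tau=k^{j-1}$ updates each. During periods 1, 2 and 3, a copy of $\mathit{run}(j-1)$ on the base atlas supplies the current atlas. For each $i\ge1$ there is a *job* that does the following.

- During period $i+1$, it builds a patch for the first $i\tau$ entries of the log, spreading the accesses evenly.
- During period $i+2$, it executes a fresh copy of $\mathit{run}(j-1)$ on the base atlas extended by this patch. It feeds the copy the later updates, two for each arriving update.
- During period $i+3$, the copy has caught up. It receives each update on arrival and supplies the current atlas. The job then ends.

**Lemma 5.1.** *The procedure $\mathit{run}(j)$ makes $O(1)$ accesses per update in the worst case. After each update it supplies an atlas for the current graph with at most $L+2$ patches.*

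*Proof.* We use induction on $j$. The procedure $\mathit{run}(0)$ has at most three log entries, so its patch costs $O(1)$ accesses.

Let $j\ge1$. Each copy of $\mathit{run}(j-1)$ receives at most $3\tau=3k^{j-1}$ updates. By Lemma 4.2, it starts from a valid atlas with at most one more patch than the base. At the $s$-th update of period $i+2$, it needs $2s$ updates beyond the first $i\tau$. At that moment $\tau+s\ge2s$ of them have arrived. So the schedule is feasible, and the supplied atlas is correct.

A patch costs $O(1+3k^j/k)=O(\tau)$ accesses, which is $O(1)$ per update. Each update also causes at most three updates to copies of $\mathit{run}(j-1)$. Hence the cost satisfies $T_j\le3T_{j-1}+O(1)$, and $j\le L=O(1)$. ∎

To handle an unbounded sequence, we use the same schedule once more, with periods of $N$ updates and copies of $\mathit{run}(L)$. The first copy starts from the empty atlas.

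Job $i$ now begins by computing the edge list at the end of period $i$. It does so by sorting the previous list together with the updates of that period. It then builds one patch that inserts all these edges into the empty atlas, in which labels are trivial. This takes $O(N)$ accesses, again $O(1)$ per update. Only the last $O(1)$ edge lists and the last $O(N)$ updates are kept.

**Theorem 5.2.** *Fix $0<\epsilon<1$. Consider an initially empty undirected graph with at most $N$ vertices plus edges at all times. Its lengths are positive $O(\log N)$-bit integers, or powers of two with nonnegative $O(\log N)$-bit exponents. There is a deterministic DMPC algorithm, with $O(N^\epsilon)$ words per machine and $O(N^{1+\epsilon})$ words in total, that supports the following operations in the worst case.*

- *An edge insertion or deletion takes $O(1)$ rounds, with two active machines and $O(N^\epsilon)$ communication per round.*
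- *A query $(x,y)$ takes $O(1)$ rounds, with two active machines and $O(1)$ communication per round. It returns $\hat d$ with $d(x,y)\le\hat d\le2^{\mathrm{poly}(1/\epsilon)}d(x,y)$. In particular, $\hat d=\infty$ exactly when $x$ and $y$ are disconnected.*

*Proof.* The update bound follows from Lemma 5.1 and the discussion after it.

Over all levels of the recursion, only $O(1)$ jobs exist at a time. Each uses a reusable region of $N\cdot\mathrm{poly}(k)=O(N^{1+\epsilon})$ words, and $O(B)$ words at the coordinator. This gives the memory bounds.

The current atlas has at most $L+2$ patches. So its depth is at most $h(L+2)=\mathrm{poly}(1/\epsilon)$, and its stretch is at most $(2\alpha_0)^{h(L+2)}=2^{\mathrm{poly}(1/\epsilon)}$. A query returns $d_\Gamma(x,y)$, rounded up to a power of two and rescaled. Lemma 4.3 gives the approximation.

It remains to build $\Gamma$ with short messages. To locate a record, the coordinator sends its key to the successive machines on the B-tree path, and each replies with the address of the next. The coordinator first collects the $O(1)$ pivots that determine $\Pi(\{x,y\})$. It then sends this set, in turn, to each machine that holds a record of a portal.

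That machine stores the portal's home cells from one patch. It returns their identifiers and the rounded distances between portals inside them. Finally, the coordinator asks the machines that hold the same portal's records in later patches whether those cells were discarded. In total there are $O(1)$ messages, of $O(1)$ words each. ∎

### 5.1 Extending to exact MSF

Suppose that the edge weights are $O(\log N)$-bit integers. Encode the weight and the endpoints of each edge $e$ in a nonnegative $O(\log N)$-bit integer $\mathrm{key}(e)$, with the weight in the most significant position. The keys are distinct. The unique MSF $F$ for the keys is also minimum for the weights.

Let $\alpha$ be the approximation factor in Theorem 5.2, and let $\lambda$ be the least integer with $2^\lambda>\alpha N$. We run the distance algorithm with lengths $2^{\lambda\cdot\mathrm{key}(e)}$, and we store the edges of $F$ in a B-tree.

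**Theorem 5.3.** *Fix $0<\epsilon<1$. An exact MSF of an initially empty undirected graph with $O(\log N)$-bit integer weights can be maintained deterministically, within the memory and update bounds of Theorem 5.2. Each update reports the changes to the forest.*

*Proof.* Let $x\ne y$ be connected, and let $f$ be the edge of largest key on the path between them in $F$. Every path from $x$ to $y$ has an edge of key at least $\mathrm{key}(f)$. Therefore
$$2^{\lambda\cdot\mathrm{key}(f)}\le\hat d\le\alpha N\,2^{\lambda\cdot\mathrm{key}(f)}<2^{\lambda(\mathrm{key}(f)+1)}.$$
So $\mathrm{key}(f)=\lfloor(\log_2\hat d)/\lambda\rfloor$, and one query identifies $f$.

Before inserting $e=xy$, query $(x,y)$. If the endpoints are disconnected, add $e$ to $F$. Otherwise, replace $f$ by $e$ if $e$ has the smaller key.

After deleting an edge $e=xy$ of $F$, query $(x,y)$. If the endpoints are disconnected, there is no replacement. Otherwise the new forest is $F-e+e'$ for some edge $e'$. Its path from $x$ to $y$, together with $e$, is the cycle that $e'$ closes in $F$. Since $F$ was minimum, $e'$ has the largest key on this cycle. Hence the query returns $e'$.

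Deleting an edge outside $F$ does not change $F$. ∎

## 6 Discussion and Open Problems

The restriction on active machines is the distinctive feature of the DMPC model. Our results show that it is compatible with constant rounds for problems that are far from local.

The algorithms also have limitations. They rely on a coordinator, so they do poorly under the entropy measure of load balance suggested in [14]. They use $O(N^{1+\epsilon})$ total memory, whereas the algorithms of [14] use $O(N)$. A nonempty initial graph is loaded edge by edge, and not in a logarithmic number of rounds. Finally, our bounds on the number of rounds and on the approximation are exponential in a polynomial of $1/\epsilon$.

*Open Problems.* Can an exact MSF be maintained with constant rounds, a constant number of active machines and linear total memory? Can the approximation for distances be reduced to $O(1/\epsilon)$, as in static oracles [22], while an update still touches only a constant number of machines?
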